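# The Parallel Complexity of Approximate $\ell_p$ Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well a fast parallel algorithm can approximate the regression problem $\min_{\mathbf{x}}\|H\mathbf{x}-\mathbf{b}\|_p$. For $p=2$ the problem is in NC. We prove that for every other fixed rational $p\ge 1$, and for $p=\infty$, approximating the optimum within a factor $2^{(\log N)^{1-\epsilon}}$ is P-hard under polylogarithmic-space reductions, which have quasi-polynomial size. Here $N$ is the input size and $\epsilon>0$ is any constant. Hence no NC algorithm achieves even a constant factor, unless all of P can be decided in polylogarithmic space, which would imply EXP=PSPACE. This conclusion extends to every symmetric norm whose value on a vector of $k$ ones is polynomially larger, or polynomially smaller, than $\sqrt k$ for all large $k$. The hard instances are defined by 0/1 matrices. For $p=1$ and $p=\infty$ they are the signed analogues of fractional covering and packing, two problems that do have NC approximation schemes.

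## 1 Introduction

Linear Programming (LP) is P-complete [6], and so is the task of approximating its optimum [17, 18]. Two important special cases behave better in parallel. One is Positive Linear Programming, that is, fractional packing and covering. Trevisan and Xhafa [19] proved that solving it exactly is P-complete, but Luby and Nisan [16] approximate it within $1+\epsilon$ in time polynomial in $1/\epsilon$ and $\log N$, where $N$ is the input size. The dependence on $1/\epsilon$ is now nearly linear [5]. The other case is that of linear equations, which can be solved exactly in NC, as can least squares problems [4, 12].

It is natural to ask whether these two sources of parallel algorithms can be combined. Let $A$ be a 0/1 matrix. The covering program of $A$ asks for the least $\ell_1$ norm of a vector with $A\mathbf{z}\ge\mathbf{1}$. The dual packing program amounts to finding the $\ell_\infty$ distance from the origin to the convex hull of the rows of $A$. Now replace $A\mathbf{z}\ge\mathbf{1}$ by $A\mathbf{z}=\mathbf{1}$, and the convex hull by the affine hull. We obtain the cases $p=1$ and $p=\infty$ of *$\ell_p$ regression*, the problem of finding a point of least $\ell_p$ norm in an affine subspace of $\mathsf{R}^d$. Feasibility is now a matter of linear algebra, and least squares gives a $d^{|1/p-1/2|}$-approximation in NC.

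Iterative methods do better by solving a sequence of weighted least squares problems. To reach a constant factor they use about $d^{|p-2|/(2p+|p-2|)}$ rounds for $1<p<\infty$ [1], and about $d^{1/3}$ rounds for $p=1,\infty$ [8]. The classical hardness results [17, 18] do not explain why so many rounds are used, since they depend on inequalities that must hold exactly. The closest earlier result that we know is due to Kalai, Raz and Regev [13]. They prove, under polylogarithmic-space reductions, that LP is P-hard to approximate even over a fixed polyhedron. Their feasible points are probability distributions, so sign constraints are again part of the problem. We know of no published result that excludes a constant-factor NC algorithm for $\ell_p$ regression.

In this paper we show that $p=2$ is an isolated exception. For every other fixed rational $p\ge1$, and for $p=\infty$, approximating $\ell_p$ regression within $2^{(\log N)^{1-\epsilon}}$ is P-hard under polylogarithmic-space reductions (Theorem 7). Thus this factor cannot be reached in NC unless P is contained in polylogarithmic space. In particular, it cannot be reached by polylogarithmically many rounds of least squares with NC computations between the rounds. Under the same assumption, this factor is also excluded for symmetric norms that are polynomially far from the Euclidean norm on all long vectors of ones (Theorem 8), and for the Huber, hinge and logistic losses with offsets (Corollary 9). We do not obtain logspace reductions.

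The proof carries an algebraic fingerprint of the whole memory of a computation from one step to the next. This idea comes from interactive and no-signaling proofs [9, 10, 14]. We also use Bennett's uncomputation [2], and the principle of Donoho and Huo [7] that $\ell_1$ minimization recognizes sparse vectors in a union of two incoherent bases. The new ingredient is a fingerprint that can be read and updated using only this principle, applied to two bases that are as incoherent as possible. Soundness then needs no sign constraints. It also comes arbitrarily close to the threshold at which least squares would succeed, and this is what lets us treat every $p\neq2$.

### Preliminaries

The Circuit Value Problem (CVP) asks for the output of a given Boolean circuit of fan-in two on a given input. It is P-complete [15]; see [11] for background. We write polyL for the class of problems decidable in polylogarithmic space. NC algorithms can be simulated in polylogarithmic space [3], and functions computable in polylogarithmic space are closed under composition. By padding, $\mathrm{P}\subseteq\mathrm{polyL}$ implies EXP=PSPACE.

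Real vectors are written in boldface, $\mathbf{1}$ is a vector of ones, and logarithms are binary. For vectors over the two-element field $\mathsf{F}_2$, we write $\langle\alpha,\beta\rangle$ for the inner product and $\alpha[j]$ for the $j$-th coordinate.

An instance of *regression* in a norm $\|\cdot\|$ is a non-empty rational affine subspace $U$, and its optimum is $\mathrm{opt}=\min_{\mathbf{z}\in U}\|\mathbf{z}\|$. The subspace may be given by equations, as an affine hull, or as the set of all vectors $H\mathbf{x}-\mathbf{b}$. These descriptions can be converted into one another in NC [4, 12], and the polynomial change in size affects none of our bounds. A *$\rho$-approximation* is a number between $\mathrm{opt}$ and $\rho\cdot\mathrm{opt}$. We call it *P-hard* under a class of reductions if such a reduction maps a CVP instance to a regression instance and a threshold $\tau>0$, with $\mathrm{opt}\le\tau$ for one value of the output and $\mathrm{opt}>\rho\tau$ for the other.

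A norm on finitely supported real sequences is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We denote by $\varphi(k)$ the norm of a vector of $k$ ones, and normalize so that $\varphi(1)=1$. Then $1\le\varphi(k)\le k$. For the $\ell_p$ norm, $\varphi(k)=k^{1/p}$.

## 2 The P-hardness of Signed Partitioning Problems

Consider first a direct encoding of a circuit by equations. Give each gate four variables, one for each pair of input values. Require that they sum to one and have the correct marginals. Over the non-negative reals, the only solution is the true computation. Over all the reals, one can add $1$ to the variables $00$ and $11$ of an `OR` gate and subtract $1$ from the other two. This changes the output of the gate and adds at most $4$ to the $\ell_1$ norm of its variables. We need an encoding in which a wrong answer multiplies the norm of the entire solution.

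Let the circuit have $S$ gates, counting the inputs, and let $m=\lceil\log(S+1)\rceil$. Give each gate an address in $\{0,1\}^m$; at least one address remains unused. A *memory* $x$ assigns a bit $x_i\in\mathsf{F}_2$ to every address $i$. Let $K\ge1$ be an integer to be chosen later.

A *seed* $\omega$ consists of vectors $u,r,s,w_0,\ldots,w_m\in\mathsf{F}_2^K$ and matrices $M_h^0,M_h^1\in\mathsf{F}_2^{K\times K}$ for $0\le h<m$. Each of these vectors, and each column of these matrices, is called a *register*. The set $\Omega$ of all seeds has size $2^{O(mK^2)}$.

Given a memory $x$ and a seed, define a vector $v_\sigma\in\mathsf{F}_2^K$ for every binary string $\sigma$ of length at most $m$:

$$
v_\sigma=x_\sigma u\quad\text{if }|\sigma|=m,\qquad\quad
v_\sigma=M_h^0v_{\sigma0}+M_h^1v_{\sigma1}\quad\text{if }|\sigma|=h<m .
$$

The *fingerprint* of $x$ is the function $P_x:\Omega\to\mathsf{F}_2$ given by $P_x=\langle w_0,v_\emptyset\rangle$, where $\emptyset$ is the empty string. Expanding the recursion gives

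$$
P_x=\sum_{k\in\{0,1\}^m}x_kG_k,\qquad G_k=\langle w_0,\;M_0^{k_1}M_1^{k_2}\cdots M_{m-1}^{k_m}u\rangle .
$$

The functions $G_k$ depend neither on $x$ nor on the registers $r$ and $s$.

We will manipulate fingerprints by operations of a single kind. Let $(\alpha,\beta)$ be a pair of distinct registers. A *cell* for this pair is a subset of $\Omega$ obtained by fixing all the other registers. Let $\mathcal{Q}$ be the set of polynomials

$$
c\,\langle\alpha,\beta\rangle+\langle\ell,\alpha\rangle+\langle\ell',\beta\rangle+e,
\qquad c,e\in\mathsf{F}_2,\quad \ell,\ell'\in\mathsf{F}_2^K .
$$

They define $4^{K+1}$ distinct functions on a cell. We call $(c,\ell,\ell')$ the *type* of the polynomial.

**Fact 1** *If $Q_1,Q_2\in\mathcal{Q}$ have different types, then the average of $(-1)^{Q_1+Q_2}$ over a cell has absolute value at most $2^{-K}$.*

Indeed, let $(c,\ell,\ell')\neq0$ be the type of $Q_1+Q_2$. If $c=0$, the average is zero. If $c=1$, averaging over $\alpha$ gives zero unless $\beta=\ell$, which happens with probability $2^{-K}$.

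A function $F:\Omega\to\mathsf{F}_2$ is *admissible* for $(\alpha,\beta)$ if its restriction to every cell belongs to $\mathcal{Q}$. A *move* consists of a pair $(\alpha,\beta)$ and a rule $\gamma$ that assigns a bit to every cell and type. It acts on an admissible function $F$ as follows: on each cell $C$, it adds the constant $\gamma(C,\text{type of }F|_C)$. A move does not change types, so applying it twice restores $F$.

**Lemma 1** *Let $i$ be an address and let $\xi$ be one of the coordinates $r[1]$, $s[1]$. There is a sequence of $2mK+1$ moves, depending only on $i$ and $\xi$, with the following property. For every memory $x$ and every function $L$ of $(r,s)$, all the moves are applied to admissible functions, and together they transform $P_x+L$ into $P_x+L+x_i\xi$.*

Proof: Let $\sigma_h$ be the prefix of $i$ of length $h$, and put

$$
\Phi_h=L+\sum_{g=0}^{h}\langle w_g,v_{\sigma_g}\rangle ,\qquad 0\le h\le m .
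$$

Thus $\Phi_0=P_x+L$. For $h<m$ we pass from $\Phi_h$ to $\Phi_{h+1}$ by $K$ moves, the $j$-th of which adds the term $w_{h+1}[j]\,v_{\sigma_{h+1}}[j]$.

For this move, let $\alpha=w_h$ and let $\beta$ be the $j$-th column of $M_h^{i_{h+1}}$. No vector $v_\sigma$ depends on $\alpha$. Those with $|\sigma|>h$ do not depend on $\beta$, and the others are affine in $\beta$. Hence, on a cell, every term of the current function other than $\langle w_h,v_{\sigma_h}\rangle$ is an affine function of $\beta$ alone. Moreover,

$$
v_{\sigma_h}=v_{\sigma_{h+1}}[j]\cdot\beta+(\text{a vector that is constant on the cell}).
$$

The current function is therefore admissible, with coefficient $c=v_{\sigma_{h+1}}[j]$. The register $w_{h+1}$ is fixed on each cell, so $\gamma=c\cdot w_{h+1}[j]$ is a legal rule. It adds the required term.

After $mK$ moves we reach $\Phi_m$. Now take $\alpha=w_m$ and $\beta=u$. Every $v_\sigma$ is linear in $u$, and $w_m$ occurs only in the term $\langle w_m,v_i\rangle=x_i\langle w_m,u\rangle$. So $\Phi_m$ is admissible with $c=x_i$, and the rule $\gamma=c\,\xi$ replaces $L$ by $L+x_i\xi$.

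Finally, apply the first $mK$ moves in reverse order. They do not depend on $L$, and each is its own inverse. They therefore lead to $P_x+L+x_i\xi$. □

**Lemma 2** *There is a sequence of $T=(2S+1)(8mK+5)$ moves that passes through functions $F_0,F_1,\ldots,F_T$ such that $F_0=0$, each $F_{t-1}$ is admissible for the $t$-th move, and $F_T$ is the constant equal to the output of the circuit. Given the CVP instance and $t$, one can find the registers of the $t$-th move and evaluate its rule in space $O(mK^2)$.*

Proof: Start from the zero memory and, for each gate $k$ in topological order, execute an instruction

$$x_k\leftarrow x_k+f(x_i,x_j),\qquad k\notin\{i,j\},$$

where $f$ is the function of the gate and $i,j$ are the addresses of its inputs. For an input gate, $f$ is a constant and $i=j$ is an unused address. At the end, the memory holds the values of all the gates. Executing the same instructions in reverse order restores the zero memory.

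We simulate one instruction on a function $P_x+e$, where $e$ is a constant. Two applications of Lemma 1 give

$$P_x+e+x_i\,r[1]+x_j\,s[1].$$

This function is admissible for $(r,s)$, with $\ell[1]=x_i$ and $\ell'[1]=x_j$. Since $G_k$ is constant on the cells of $(r,s)$, we may use the rule $\gamma=f(\ell[1],\ell'[1])\,G_k$. It turns $P_x$ into the fingerprint of the updated memory. The bits $x_i$ and $x_j$ have not changed, so two more applications of Lemma 1 cancel the terms in $r[1]$ and $s[1]$. This takes $8mK+5$ moves in all.

Between the forward and the backward pass, run the same procedure once with $i=j$ equal to the output gate and with the rule $\gamma=\ell[1]$. It adds the output of the circuit as a constant. Since the fingerprint of the zero memory is zero, $F_0$ and $F_T$ are as claimed.

The $t$-th move is determined by $t$ and the description of one gate, and each rule can be evaluated in space linear in the length of a seed. □

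We now write down the equations. They use the moves, but not the functions $F_t$, which the reduction cannot compute.

A *block* is a pair $(t,C)$, where $1\le t\le T$ and $C$ is a cell of the $t$-th move. There are $B=T|\Omega|/4^K$ blocks. For each block and each $Q\in\mathcal{Q}$ we introduce a real variable $z_{t,C,Q}$, meant to be one if $F_{t-1}|_C=Q$ and zero otherwise. With $n=4^{K+1}$, there are $Bn$ variables. Within a block, $Q'$ denotes the polynomial into which the move turns $Q$.

For $\omega\in\Omega$, let $C$ be the cell of the $t$-th move that contains $\omega$, and define the linear forms

$$
Z_t(\omega)=\sum_{Q}z_{t,C,Q},\qquad
I_t(\omega)=\sum_{Q:\,Q(\omega)=0}z_{t,C,Q},\qquad
O_t(\omega)=\sum_{Q:\,Q'(\omega)=1}z_{t,C,Q}.
$$

For $t=0$ and $t=T+1$, all three forms are defined to be zero. The system is

$$
\begin{array}{ll}
\sum_{Q}z_{t,C,Q}=1 & \text{for every block }(t,C)\\[4pt]
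O_t(\omega)+I_{t+1}(\omega)=1\qquad & \forall t\in\{0,\ldots,T\},\ \forall\omega\in\Omega
\end{array}
\tag{EQ}
$$

It has the form $A\mathbf{z}=\mathbf{1}$ with $A$ a 0/1 matrix. There are no sign constraints.

**Lemma 3** *If the circuit outputs one, then (EQ) has a 0/1 solution with exactly $B$ ones. If it outputs zero, then there is a vector $\mathbf{y}$ such that*

$$
\mathbf{1}^T\mathbf{y}=1,\qquad \|\mathbf{y}\|_1\le 2T+1,\qquad \|A^T\mathbf{y}\|_\infty\le\frac{2T}{B\sqrt n}.
$$

Proof: The intended assignment has a single one in each block. For $1\le t\le T$ it gives $I_t(\omega)=1-F_{t-1}(\omega)$ and $O_t(\omega)=F_t(\omega)$, where bits are read as integers. Since $F_0=0$, it satisfies (EQ) when $F_T=1$.

Now suppose that $F_T=0$. Writing $\mathrm{E}$ for the uniform average, consider the linear form

$$
\Lambda(\mathbf{z})=\sum_{t=0}^{T}\ \mathop{\mathrm{E}}_{\omega\in\Omega}\ (-1)^{F_t(\omega)}\Big(\big(O_t(\omega)+I_{t+1}(\omega)\big)-\tfrac12Z_t(\omega)-\tfrac12Z_{t+1}(\omega)\Big).
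$$

It is written as a linear combination of left-hand sides of (EQ). Let $\mathbf{y}$ be the vector of multipliers, so that $\Lambda(\mathbf{z})=\mathbf{y}^TA\mathbf{z}$. The block equations receive total absolute weight at most $T$, and the other equations $T+1$. Hence $\|\mathbf{y}\|_1\le2T+1$.

To compute $\mathbf{1}^T\mathbf{y}$, replace each left-hand side by $1$. The terms with $0<t<T$ vanish. The terms $t=0$ and $t=T$ give $1/2$ each, because $F_0=F_T=0$. So $\mathbf{1}^T\mathbf{y}=1$.

It remains to bound the coefficients of $\Lambda$. The variables of the $t$-th move occur only in

$$
\tfrac12\mathop{\mathrm{E}}_{\omega\in\Omega}\Big[(-1)^{F_{t-1}}(2I_t-Z_t)-(-1)^{F_t}(Z_t-2O_t)\Big].
$$

For $\omega\in C$, the coefficient of $z_{t,C,Q}$ is $(-1)^{Q(\omega)}$ in $2I_t-Z_t$, and $(-1)^{Q'(\omega)}$ in $Z_t-2O_t$. A cell is a fraction $T/B$ of $\Omega$. The coefficient of $z_{t,C,Q}$ in $\Lambda$ is therefore

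$$
\frac{T}{2B}\left(\mathop{\mathrm{E}}_{\omega\in C}(-1)^{F_{t-1}+Q}-\mathop{\mathrm{E}}_{\omega\in C}(-1)^{F_t+Q'}\right).
$$

If $Q$ and $F_{t-1}|_C$ have the same type, the move adds the same constant to both, and the coefficient is zero. Otherwise $Q'$ and $F_t|_C$ also have different types, and Fact 1 applies to both averages. The coefficient then has absolute value at most $T2^{-K}/B=2T/(B\sqrt n)$. □

**Theorem 4** *For every constant $0<\delta<1/2$ there is a polylogarithmic-space algorithm that maps a CVP instance with $S$ gates to integers $B\ge2$ and $n\ge S$ and a 0/1 matrix $A$ with $Bn$ columns. The number $N$ of entries of $A$ satisfies $n\ge2^{(\log N)^{1-\delta}}$, and:*

*(i) if the circuit outputs one, then $A\mathbf{z}=\mathbf{1}$ has a 0/1 solution with exactly $B$ ones;*

*(ii) if the circuit outputs zero, then some $\mathbf{y}$ satisfies $\mathbf{1}^T\mathbf{y}=1$, $\|\mathbf{y}\|_1\le n^\delta$ and $\|A^T\mathbf{y}\|_\infty\le n^{\delta-1/2}/B$.*

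Proof: We may assume that $1/\delta$ is an integer and, by adding idle gates, that $S$ exceeds any given constant. Take $K=m/\delta$. Then $n^\delta\ge4^m>S^2$, while $T=O(S\log^2S)$. So $2T+1\le n^\delta$, and Lemma 3 gives (i) and (ii). The rows and columns have indices of $O(\log^3S)$ bits, and by Lemma 2 each entry can be computed in space $O(\log^3S)$.

To make $n$ large in terms of $N$, replace $(A,B,n)$ by $(A^{\otimes k},B^k,n^k)$, where $A^{\otimes k}$ is the Kronecker power. Properties (i) and (ii) are preserved, with the vectors $\mathbf{z}^{\otimes k}$ and $\mathbf{y}^{\otimes k}$. If the original matrix has $N_0$ entries, choose $k=\lceil\log N_0\rceil^{1/\delta}$. Then $\log N=k\log N_0\le k^{1+\delta}$, and so

$$(\log N)^{1-\delta}\le k\le\log (n^k).$$

Since $k$ is polylogarithmic in $S$, the space used remains polylogarithmic. □

**Remark 5** *The exponent $1/2$ in (ii) is best possible, unless $\mathrm{P}\subseteq\mathrm{polyL}$. If we had $\|A^T\mathbf{y}\|_\infty<n^{-1/2}/B$, the Cauchy–Schwarz inequality would give $\|\mathbf{z}\|_2>\sqrt B$ for every solution. Least squares would then distinguish (i) from (ii).*

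*Also, the gap does not rely on high numerical precision. In case (ii), every $\mathbf{z}$ with $\|A\mathbf{z}-\mathbf{1}\|_\infty\le n^{-\delta}/2$ has $\mathbf{y}^TA\mathbf{z}\ge1/2$, and hence $\|\mathbf{z}\|_1\ge Bn^{1/2-\delta}/2$.*

## 3 The P-hardness of Regression Problems

Fix a symmetric norm. With the matrix $A$ of Theorem 4 we associate two regression problems:

$$
\begin{array}{ll}
\min & \|\mathbf{z}\|\\
\text{subject to} & A\mathbf{z}=\mathbf{1}
\end{array}
\tag{R1}
$$

$$
\begin{array}{ll}
\min & \|A^T\mathbf{y}\|\\
\text{subject to} & \mathbf{1}^T\mathbf{y}=1
\end{array}
\tag{R2}
$$

If (R1) is infeasible, the circuit outputs zero. Infeasibility can be detected by linear algebra in polylogarithmic space, and the reduction can then output a trivial instance. We therefore assume that (R1) is feasible.

**Fact 2** *Let $\mathbf{z}\in\mathsf{R}^d$ and let $J$ be a set of $k\ge1$ coordinates. Then*

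$$\frac{\varphi(k)}{k}\sum_{j\in J}|z_j|\ \le\ \|\mathbf{z}\|\ \le\ \varphi(d)\,\|\mathbf{z}\|_\infty .$$

For the first inequality, make the coordinates in $J$ non-negative, and then average over the permutations of $J$ and the sign changes outside $J$. For the second, note that $\mathbf{z}$ is a convex combination of vectors all of whose entries are $\pm\|\mathbf{z}\|_\infty$.

**Lemma 6** *Let $A$ have $Bn$ columns and satisfy (i) and (ii) of Theorem 4. If the circuit outputs one, then*

$$\mathrm{opt(R1)}\le\varphi(B),\qquad \mathrm{opt(R2)}\ge\varphi(B)/B .$$

*If it outputs zero, then*

$$\mathrm{opt(R1)}\ge\varphi(Bn)\,n^{-1/2-\delta},\qquad \mathrm{opt(R2)}\le\varphi(Bn)\,n^{-1/2+\delta}/B .$$

Proof: In the first case, let $\mathbf{z}$ be the solution given by (i). Its norm is $\varphi(B)$. Every $\mathbf{y}$ that is feasible for (R2) has $(A^T\mathbf{y})^T\mathbf{z}=1$. So the absolute values of $A^T\mathbf{y}$ sum to at least one on the support of $\mathbf{z}$, and Fact 2 gives the bound on (R2).

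In the second case, let $\mathbf{y}$ be the vector given by (ii). The bound on (R2) is the second inequality of Fact 2. Every $\mathbf{z}$ that is feasible for (R1) has $(A^T\mathbf{y})^T\mathbf{z}=1$, and hence $\|\mathbf{z}\|_1\ge Bn^{1/2-\delta}$. Now apply the first inequality of Fact 2 to all $Bn$ coordinates. □

**Theorem 7** *Let $p=\infty$, or let $p\ge1$ be a fixed rational number different from $2$. For every constant $0<\epsilon<1$, approximating $\ell_p$ regression on inputs of size $N$ within a factor $2^{(\log N)^{1-\epsilon}}$ is P-hard under polylogarithmic-space reductions. This holds already for 0/1 matrices $A$, in the form (R1) when $p<2$ and in the form (R2) when $p>2$.*

Proof: Let $\theta=|1/p-1/2|$, and apply Theorem 4 with $\delta=\min\{\theta,\epsilon\}/2$.

If $p<2$, Lemma 6 shows that the optimum of (R1) is at most $B^{1/p}$ when the output is one, and at least $B^{1/p}n^{\theta-\delta}$ when it is zero. If $p>2$, the optimum of (R2) is at least $B^{1/p-1}$ when the output is one, and at most $B^{1/p-1}n^{\delta-\theta}$ when it is zero.

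In both cases the gap is at least $n^{\theta/2}$. The instance has size $N$ polynomial in the number of entries of $A$, so

$$\log n=\Omega\big((\log N)^{1-\epsilon/2}\big).$$

For large circuits the gap therefore exceeds $2\cdot2^{(\log N)^{1-\epsilon}}$. As a threshold, take the smaller of the two bounds, rounded up to a power of two. □

For a general symmetric norm we may be unable to compute $\varphi$, and it need not grow regularly. We handle this by trying several scales and using the approximation algorithm itself to estimate $\varphi$.

**Theorem 8** *Let $\theta>0$ and $0<\epsilon<1$ be constants. Consider a symmetric norm such that either*

*(a) $\varphi(k)\ge k^{1/2+\theta}$ for all large $k$, or*

*(b) $\varphi(k)\le k^{1/2-\theta}$ for all large $k$.*

*If regression in this norm can be approximated within $2^{(\log N)^{1-\epsilon}}$ in polylogarithmic space, and in particular if this can be done in NC, then $\mathrm{P}\subseteq\mathrm{polyL}$.*

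Proof: We may assume that $\theta$ is rational. Given a large CVP instance, obtain $(A,B,n)$ from Theorem 4 with $\delta=\min\{\theta/4,\epsilon/2\}$. Let $A_j$ be the block-diagonal matrix made of $n^j$ copies of $A$, and let $B_j=Bn^j$. The triple $(A_j,B_j,n)$ again satisfies (i) and (ii), with the vectors $(\mathbf{z},\ldots,\mathbf{z})$ and $n^{-j}(\mathbf{y},\ldots,\mathbf{y})$.

Let $q$ be the least integer with $n^{q\theta}\ge B$, and put $\psi(k)=\varphi(k)/\sqrt k$. Note that $B^{-1/2}\le\psi(B)\le B^{1/2}$. In case (a),

$$\psi(B_q)/\psi(B_0)\ \ge\ n^{q\theta}B^{-1/2}\ \ge\ n^{q\theta/2}.$$

In case (b) the same ratio is at most $n^{-q\theta/2}$. The ratio is the product of the $q$ factors $\psi(B_jn)/\psi(B_j)$. Hence there is an index $0\le j^*<q$ such that

$$
\frac{\varphi(B_{j^*}n)}{\varphi(B_{j^*})}\ge n^{1/2+\theta/2}\ \text{ in case (a)},\qquad
\frac{\varphi(B_{j^*}n)}{\varphi(B_{j^*})}\le n^{1/2-\theta/2}\ \text{ in case (b)}.
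$$

All the matrices $A_j$ with $j<q$ have size polynomial in that of $A$. On inputs of at most this size, the assumed algorithm has ratio $n^{o(1)}$. For large circuits this is at most $\rho=2^{\lfloor(\theta/10)\log n\rfloor}$, and $\rho^2<n^{\theta/4}$.

For each $j<q$, run the algorithm on the one-point subspace $\{\mathbf{1}\}\subseteq\mathsf{R}^{B_j}$. This gives a number $f_j$ with $\varphi(B_j)\le f_j\le\rho\varphi(B_j)$.

In case (a), let $v_j$ be the answer of the algorithm on (R1) for $A_j$. If the circuit outputs one, Lemma 6 gives $v_j\le\rho f_j$ for every $j$. If it outputs zero, then

$$v_{j^*}\ge n^{\theta/4}\varphi(B_{j^*})>\rho f_{j^*}.$$

In case (b), let $v_j$ be the answer on (R2) for $A_j$. If the circuit outputs one, then $\rho B_jv_j\ge f_j$ for every $j$. If it outputs zero, then

$$\rho B_{j^*}v_{j^*}\le\rho^2n^{-\theta/4}\varphi(B_{j^*})<f_{j^*}.$$

In either case, testing the inequality for all $j<q$ decides CVP in polylogarithmic space. □

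The same instances apply to objectives that are not norms. Say that a loss function $\lambda:\mathsf{R}\to\mathsf{R}_+$ has *linear growth* if there are constants $a,a'>0$ with

$$a|t|-a'\ \le\ \lambda(t)+\lambda(-t)\ \le\ a'(|t|+1)\qquad\text{for all }t .$$

The Huber, hinge and logistic losses are examples.

**Corollary 9** *Let $\lambda$ have linear growth and let $0<\epsilon<1$. Unless $\mathrm{P}\subseteq\mathrm{polyL}$, no NC algorithm, given $H$ and $\mathbf{b}$, approximates $\inf_{\mathbf{x}}\sum_i\lambda((H\mathbf{x}-\mathbf{b})_i)$ within a factor $2^{(\log N)^{1-\epsilon}}$.*

Proof: Apply Theorem 4 with $\delta=\epsilon/4$, and write the solutions of $A\mathbf{z}=\mathbf{1}$ as the values of an affine function $\mathbf{z}(\mathbf{x})$. Use the objective

$$\sum_j\big(\lambda(nz_j(\mathbf{x}))+\lambda(-nz_j(\mathbf{x}))\big).$$

If the circuit outputs one, its infimum is at most $2a'Bn$. If the circuit outputs zero, then $\|\mathbf{z}(\mathbf{x})\|_1\ge Bn^{1/2-\delta}$ for all $\mathbf{x}$, so the infimum is at least $Bn(an^{1/2-\delta}-a')$. The gap is $\Omega(n^{1/4})$, which exceeds the stated factor for large circuits. □

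**Remark 10** *When $\varphi$ stays close to $\sqrt k$, least squares is a good parallel algorithm. Suppose that $1/D\le\varphi(k)/\sqrt k\le D$ for all $k\le d$, and let $z_1\ge\cdots\ge z_d\ge z_{d+1}=0$. Fact 2 gives $z_k\le D\|\mathbf{z}\|/\sqrt k$, so $\|\mathbf{z}\|_2\le D\sqrt{1+\ln d}\,\|\mathbf{z}\|$. In the other direction,*

$$\|\mathbf{z}\|\le\sum_k(z_k-z_{k+1})\varphi(k)\le D\sum_k\frac{z_k}{\sqrt k}\le D\sqrt{1+\ln d}\,\|\mathbf{z}\|_2 .$$

*Hence the least squares solution, which is computable in NC, is within a factor $D^2(1+\ln d)$ of optimal.*

## 4 Conclusions

Trevisan and Xhafa showed that the approximation scheme of Luby and Nisan cannot be made exact unless P=NC. Our result limits its extension in another direction. Unless $\mathrm{P}\subseteq\mathrm{polyL}$, the signed analogues of packing and covering have no constant-factor NC approximation, even for 0/1 matrices. Under the same assumption, least squares is the only $\ell_p$ regression problem that has one.

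Three questions remain. Our instances have quasi-polynomial size, because a seed contains many registers, and we do not know whether the same hardness holds under logspace reductions. We also do not know whether the hardness factor can be raised to a fixed power of $N$. Finally, Theorem 8 and Remark 10 do not determine the best parallel approximation factor for symmetric norms with $\varphi(k)=k^{1/2+o(1)}$.

## References

[1] D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. In *Proceedings 30th ACM-SIAM Symposium on Discrete Algorithms*, 2019.

[2] C.H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17:525–532, 1973.

[3] A. Borodin. On relating time and space to size and depth. *SIAM Journal on Computing*, 6:733–744, 1977.

[4] L. Csanky. Fast parallel matrix inversion algorithms. *SIAM Journal on Computing*, 5:618–623, 1976.

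[5] J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

[6] D. Dobkin, R.J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8:96–97, 1979.

[7] D.L. Donoho and X. Huo. Uncertainty principles and ideal atomic decomposition. *IEEE Transactions on Information Theory*, 47:2845–2862, 2001.

[8] A. Ene and A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. In *Proceedings 36th International Conference on Machine Learning*, 2019.

[9] L. Fortnow and C. Lund. Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science*, 113:55–73, 1993.

[10] S. Goldwasser, Y.T. Kalai, and G.N. Rothblum. Delegating computation: interactive proofs for muggles. *Journal of the ACM*, 62(4), 2015.

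[11] R. Greenlaw, H.J. Hoover, and W.L. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory.* Oxford University Press, 1995.

[12] O.H. Ibarra, S. Moran, and L.E. Rosier. A note on the parallel complexity of computing the rank of order $n$ matrices. *Information Processing Letters*, 11:162, 1980.

[13] Y.T. Kalai, R. Raz, and O. Regev. On the space complexity of linear programming with preprocessing. In *Proceedings 7th Conference on Innovations in Theoretical Computer Science*, 2016.

[14] Y.T. Kalai, R. Raz, and R.D. Rothblum. How to delegate computations: the power of no-signaling proofs. In *Proceedings 46th ACM Symposium on Theory of Computing*, 2014.

[15] R.E. Ladner. The circuit value problem is log space complete for P. *SIGACT News*, 7:18–20, 1975.

[16] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In *Proceedings 25th ACM Symposium on Theory of Computing*, pages 448–457, 1993.

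[17] N. Megiddo. A note on approximate linear programming. *Information Processing Letters*, 42:53, 1992.

[18] M.J. Serna. Approximating linear programming is log-space complete for P. *Information Processing Letters*, 37:233–236, 1991.

[19] L. Trevisan and F. Xhafa. The parallel complexity of positive linear programming. Manuscript, September 1996. Journal version in *Parallel Processing Letters*, 8, 1998.
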